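# A Short Proof of the Shifting Mistake Bound for the Shallow Perceptron

Claude

*Autonomous unpublished manuscript*

***Abstract*— The Shallow Perceptron of Dekel, Shalev-Shwartz and Singer predicts an arbitrary binary sequence with a context tree whose depth is logarithmic in the number of mistakes made so far. Its main guarantee bounds this number in terms of the hinge-loss of any changing sequence of context trees. We give a short, self-contained proof of that guarantee, with the same hypotheses and constants. The proof reads the update as a thresholding rule and applies one summation by parts to the margins of the competitors. It needs no reduction to the ordinary Perceptron and no auxiliary lemma. The same computation gives refined bounds against fixed competitors and competitors of bounded depth.**

***Index Terms*— context trees, mistake bounds, Perceptron, summation by parts**

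## I. Introduction

In individual sequence prediction, a learner guesses each symbol of a sequence from the symbols that precede it. The sequence may be chosen by an adversary, so the learner is judged against a class of competing predictors. Context trees form a natural class, since they consult a long history in some situations and a short one in others. Their difficulty is memory: a learner that records every context it meets keeps growing as the sequence gets longer.

Dekel, Shalev-Shwartz and Singer addressed this difficulty by pruning each update before applying it, first in [1] and then in [2], which introduced the *Shallow Perceptron*. The main theorem of [2] is a *shifting* bound, meaning that the competitor may change from round to round. Self-bounded trees were also studied by Karampatziakis and Kozen [3], with multiplicative updates, and by Kim and Walder [4], with approximate matching of contexts. The guarantees in [1], [3], [4] concern other algorithms and a fixed competitor. Shifting bounds for general linear predictors appear in [5], [6].

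The only earlier proof of the Shallow Perceptron bound that we know is the one in [2]. It has four stages. A shifting bound is first proved for the ordinary Perceptron, by estimating an inner product from above and, recursively, from below. The Shallow Perceptron is then identified with an ordinary Perceptron that runs on modified inputs. The resulting bound involves the loss on those inputs, so a Lipschitz estimate converts it to the true loss. Finally, a lemma on the roots of a quadratic isolates the number of mistakes.

For an unpruned Perceptron and a fixed competitor, a quicker route is well known. One sums the competitor's margins over the mistakes and applies Novikoff's bound on the norm of the hypothesis [7]. Mohri and Rostamizadeh [8] give a concise account, which is the model for our argument.

### Main Results

We show that the quicker route accommodates pruning and shifting together, with no loss in the constants. In Sec. II we observe that, on its $m$th mistake, the Shallow Perceptron keeps exactly those entries of the update whose magnitude is at least $1/\sqrt m$. In Sec. III we prove the main theorem of [2] (Thm. 7 there). One argument with two displayed formulas replaces the proofs of Lemma 1, Thm. 7 and Lemma 8 of [2], which contain more than twenty-five between them. Sec. IV, which the proof does not use, gives two refinements and bounds the size of the tree.

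The elementary estimates that we use are not new. The two norm bounds in Eq. (3) below come from [7] and [2], and we prove both. Regrouping a sum by the increments of the competitor is standard in tracking arguments [9], and the recursion in Lemma 1 of [2] does it one round at a time. Our contribution is to apply this regrouping directly to the *unpruned* margins. The intermediate mistake bound, the modified input sequence and the conversion between two losses then become unnecessary.

## II. The Shallow Perceptron as a Thresholding Rule

Let $\Sigma^\star$ be the set of finite strings over $\{-1,+1\}$, including the empty string. Let $\mathcal H$ be the space of square-summable functions $g:\Sigma^\star\to\mathbb R$, with inner product $\langle g,f\rangle=\sum_{\mathbf s}g(\mathbf s)f(\mathbf s)$. Following [2], we call its elements *context functions*, and we regard a string of length $i$ as a tree node of depth $i$.

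Fix a decay parameter $\alpha>0$ and put

$$R=\frac{1}{\sqrt{1-e^{-2\alpha}}}\ ,\qquad \beta=\frac{\ln 2}{2\alpha}\ .$$

The history $x_1,\ldots,x_{t-1}$ is encoded by a function $f_t\in\mathcal H$. It equals $e^{-\alpha i}$ on the suffix of the history of length $i$, for $0\le i\le t-1$, and it vanishes elsewhere. On round $t$, a context function $g$ predicts the sign of $\langle g,f_t\rangle$, with ties broken arbitrarily. Its hinge-loss is $[1-x_t\langle g,f_t\rangle]_+$, where $[a]_+=\max\{0,a\}$.

The Shallow Perceptron starts from the zero function and changes its hypothesis only after a mistake. If its $m$th mistake occurs on round $t$, it adds the restriction of $x_tf_t$ to the depths $i\le\lfloor\beta\log_2 m\rfloor$. Since $\beta\log_2m=(\ln m)/(2\alpha)$, every integer $i$ satisfies

$$i\le\lfloor\beta\log_2 m\rfloor\quad\Longleftrightarrow\quad e^{-\alpha i}\ge 1/\sqrt m\ . \tag{1}$$

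Pruning by depth is therefore the same as thresholding by magnitude. Fig. 1 states the algorithm in this form, with $w_m$ denoting the hypothesis after $m$ mistakes.

> **initialize:** $m=0$, $w_0=0$
>
> **for** $t=1,2,\ldots$ **do**
>
> &emsp;Predict the sign of $\langle w_m,f_t\rangle$ and observe $x_t$
>
> &emsp;**if** the prediction was wrong **then**
>
> &emsp;&emsp;Increase $m$ by one
>
> &emsp;&emsp;Form $h_m$ from $x_tf_t$ by zeroing all entries of magnitude below $1/\sqrt m$
>
> &emsp;&emsp;Set $w_m=w_{m-1}+h_m$

Fig. 1. The Shallow Perceptron in threshold form.

This is the algorithm defined by Eq. (21) of [2] and the text around it. The logarithm there is taken to base 2, as the calculations of that paper require. (In its Fig. 3, the test for a mistake is printed in reverse.)

## III. The Mistake Bound

After $m$ mistakes the hypothesis has norm at most $R\sqrt m$, and the discarded part of the last update has norm at most $R/\sqrt m$. Summation by parts pairs the first quantity with the movement of the competitor and the second with its norm.

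**Theorem 1 ([2, Thm. 7])** *Suppose that the Shallow Perceptron, with any $\alpha>0$, makes $M$ mistakes on $x_1,\ldots,x_T\in\{-1,+1\}$. For any $g_1^\star,\ldots,g_T^\star\in\mathcal H$, put*

$$L^\star=\sum_{t=1}^T\big[1-x_t\langle g_t^\star,f_t\rangle\big]_+\ ,\qquad S=\sum_{t=2}^T\|g_t^\star-g_{t-1}^\star\|\ ,\qquad U=\max_t\|g_t^\star\|\ .$$

*Then, with $B=R\,(S+3U)$,*

$$M\ \le\ L^\star+B^2+B\sqrt{L^\star}\ . \tag{2}$$

*Proof:* We may assume that $M>L^\star$. If the $m$th mistake occurs on round $t$, write $u_m=g_t^\star$ and $x_tf_t=h_m+r_m$. Here $h_m=w_m-w_{m-1}$ is the part that is kept and $r_m$ is the part that is discarded.

In each part, the magnitudes of the nonzero entries decay geometrically with ratio $e^{-\alpha}$, so the norm is at most $R$ times the largest magnitude. Thus $\|h_m\|\le R$ and $\|r_m\|\le R/\sqrt m$. A node too deep for the $m$th update was too deep for all earlier ones, so $w_{m-1}$ and $r_m$ have disjoint supports. Since round $t$ is a mistake, $\langle w_{m-1},h_m\rangle=x_t\langle w_{m-1},f_t\rangle\le0$, and hence $\|w_m\|^2\le\|w_{m-1}\|^2+R^2$. Altogether,

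$$\|w_m\|\le R\sqrt m\qquad\text{and}\qquad\|r_m\|\le R/\sqrt m\ . \tag{3}$$

Set $u_{M+1}=0$. By the triangle inequality, the path $u_1,\ldots,u_{M+1}$ has length at most $S+U$. Therefore

$$
\begin{aligned}
M-L^\star\ &\le\ \sum_{m=1}^M\langle u_m,\ w_m-w_{m-1}+r_m\rangle\\
&=\ \sum_{m=1}^M\langle u_m-u_{m+1},\,w_m\rangle+\sum_{m=1}^M\langle u_m,r_m\rangle\\
&\le\ (S+U)\,R\sqrt M+2\,U R\sqrt M\ .
\end{aligned}\tag{4}
$$

The first line holds because each margin $x_t\langle g_t^\star,f_t\rangle$ is at least one minus its hinge-loss, and losses are nonnegative. The second regroups the terms, using $w_0=u_{M+1}=0$. The third uses the Cauchy–Schwarz inequality, Eq. (3), and $1/\sqrt m\le2(\sqrt m-\sqrt{m-1})$.

We have shown that $M\le L^\star+B\sqrt M$. Dividing by $\sqrt M$ and using $M>L^\star$ gives $\sqrt M\le\sqrt{L^\star}+B$. Substituting this into the right-hand side of the previous inequality gives Eq. (2). ∎

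## IV. The Cost of Pruning and the Size of the Tree

In Eq. (4), the whole cost of pruning is the sum $\sum_m\langle u_m,r_m\rangle$. This sum is linear in the discarded parts, and we can sometimes do better than bounding every term by a product of norms.

**Corollary 2** *In the setting of Thm. 1, the following hold.*

*(a) If $S=0$, then Eq. (2) holds with $B=(1+\sqrt2)\,RU$.*

*(b) If every $g_t^\star$ vanishes at depths greater than $k$, then Eq. (2) holds with $B=R\,(S+U)$ and with $L^\star$ replaced by $L^\star+2RUe^{\alpha k}$.*

*Proof:* For (a), let $j\le m$. The supports of $r_j$ and $r_m$ share at most one node of each depth $i$, and only when $e^{-2\alpha i}<1/m$. Hence $|\langle r_j,r_m\rangle|\le R^2/m$. There are $2m-1$ ordered pairs of indices whose maximum is $m$, so

$$\Big\|\sum_{m=1}^M r_m\Big\|^2\ \le\ \sum_{m=1}^M(2m-1)\,\frac{R^2}{m}\ \le\ 2R^2M\ .$$

As $u_1=\cdots=u_M$, the cost of pruning is at most $UR\sqrt{2M}$.

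For (b), Eq. (1) shows that $\langle u_m,r_m\rangle=0$ once $m\ge e^{2\alpha k}$. By Eq. (3), the earlier terms sum to at most $2RUe^{\alpha k}$.

In each case, insert the new estimate in Eq. (4) and conclude as in Thm. 1, using the new values of $B$ and $L^\star$. ∎

Part (b) is the bound for the unpruned algorithm [2, Thm. 5], except for an addition to the loss that does not depend on $T$.

As observed in [2], a mistake bound for this algorithm also limits its memory. The stored tree consists of the root and all nodes that have been updated. A binary tree of depth $d$ can have $2^{d+1}-1$ nodes, so the bound of $M^\beta$ nodes stated in [2] does not follow from the depth alone. It is nevertheless valid when $\beta\ge1$.

**Lemma 3** *After $M\ge1$ mistakes, the stored tree has fewer than $2M^\beta$ nodes. If $\beta\ge1$, it has at most $M^\beta$ nodes.*

The appendix contains the proof, together with an example in which the second bound fails for $\beta<1$.

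## V. Discussion

We derived the shifting bound of the Shallow Perceptron from two norm estimates and one identity. The proof uses only three properties of the updates. The kept part has norm at most $R$, the discarded part has norm at most $R/\sqrt m$, and the discarded part is orthogonal to the current hypothesis. Thm. 1 therefore holds for any pruned Perceptron with these properties, in any real Hilbert space.

Eq. (4) also explains the constant in $S+3U$. One copy of $U$ is the length of the last step, from $u_M$ to zero, and the other two pay for pruning. Corollary 2 shows that the constant 3 can be lowered for a fixed competitor. We do not know its best value for a shifting one.

## References

[1] O. Dekel, S. Shalev-Shwartz, and Y. Singer, "The power of selective memory: Self-bounded learning of prediction suffix trees," in *Advances in Neural Information Processing Systems 17*, 2004.

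[2] O. Dekel, S. Shalev-Shwartz, and Y. Singer, "Individual sequence prediction using memory-efficient context trees," *IEEE Transactions on Information Theory*, vol. 55, no. 11, 2009.

[3] N. Karampatziakis and D. Kozen, "Learning prediction suffix trees with Winnow," in *Proceedings of the International Conference on Machine Learning*, 2009.

[4] D. Kim and C. Walder, "Self-bounded prediction suffix tree via approximate string matching," in *Proceedings of the International Conference on Machine Learning*, 2018.

[5] M. Herbster and M. K. Warmuth, "Tracking the best linear predictor," *Journal of Machine Learning Research*, vol. 1, pp. 281–309, 2001.

[6] N. Cesa-Bianchi and C. Gentile, "Tracking the best hyperplane with a simple budget Perceptron," in *Proceedings of the Conference on Learning Theory*, 2006, pp. 483–498.

[7] A. B. J. Novikoff, "On convergence proofs on perceptrons," in *Proceedings of the Symposium on the Mathematical Theory of Automata*, vol. XII, 1962, pp. 615–622.

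[8] M. Mohri and A. Rostamizadeh, "Perceptron mistake bounds," arXiv:1305.0208, 2013.

[9] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proceedings of the International Conference on Machine Learning*, 2003.

## Appendix

*Proof of Lemma 3:* The tree has depth at most $d=\lfloor\beta\log_2M\rfloor$, so it has at most $2^{d+1}-1<2M^\beta$ nodes.

Now let $\beta\ge1$ and put $a=2^{d/\beta}$, so that $1\le a\le M$. There are at most $2^d-1=a^\beta-1$ nodes of depth less than $d$. Every stored node has been updated, including the root because $M\ge1$. The $m$th update reaches at most one node of depth $d$, and only if $m\ge a$. Hence there are at most $M-a+1$ nodes of depth $d$. The total is at most $M+a^\beta-a$. This is at most $M^\beta$, because $y^\beta-y$ is nondecreasing for $y\ge1$. ∎

For the example, take $\beta=1/2$, break ties in favor of $+1$, and present the sequence $-1,+1,-1,+1,-1$. All five predictions are wrong. The fourth and fifth updates create the two children of the root, so the tree has $3>\sqrt5$ nodes.
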